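# ERRORS-IN-VARIABLES PARTIALLY LINEAR ADDITIVE MODELS WITH UNKNOWN ERROR DISTRIBUTIONS: MINIMAX RATES FROM BOUNDARY JUMPS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study partially linear additive models in which each predictor in the nonparametric part is observed once, with an independent error of unknown distribution. The errors have finite means, and their characteristic functions are bounded below in modulus by a multiple of $(1+|u|)^{-\beta}$. We assume that the true predictors have a density bounded away from zero on an unknown rectangle, that this density and the regression functions have integer Sobolev smoothness $s\ge2$ with $s>\beta+1/2$, and that a generic nondegeneracy condition holds. Errors in the linear predictors, if any, have known covariance. Under standard moment and identifiability conditions, we prove that the minimax rate for the parametric part is $n^{-1/2}$ if $\beta<3/2$, $(\log n/n)^{1/2}$ if $\beta=3/2$, and $n^{-(2s+3)/(4s+4\beta)}$ if $\beta>3/2$. The loss for $\beta\ge 3/2$ is due entirely to not knowing the error distributions. For $\beta<3/2$ and nondegenerate conditional variances, the studentized estimator is asymptotically normal.

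*Key words and phrases:* Blind deconvolution, errors in variables, minimax rate, orthogonal estimating equation, smooth backfitting.

## 1. Introduction

This paper concerns regression with mismeasured predictors when the distribution of the measurement errors is not available. Deconvolution methods, starting with Stefanski and Carroll (1990) and Fan and Truong (1993), take that distribution as an input. It can be estimated from replicates (Delaigle, Hall and Meister (2008)), but many studies have none. We ask whether a regression coefficient can still be estimated at the parametric rate after nonparametric adjustment for such predictors.

The model is
$$Y=\boldsymbol\theta^\top\mathbf X+m_0+m_1(Z_1)+\cdots+m_d(Z_d)+\varepsilon,\qquad \mathrm E(\varepsilon\mid\mathbf X,\mathbf Z)=0, \tag{1.1}$$
with $\mathbf X\in\mathbb R^p$ and $\mathrm E\,m_j(Z_j)=0$. One observes $Y$, $\mathbf X^*=\mathbf X+\mathbf U$ and $\mathbf Z^*=\mathbf Z+\mathbf V$. The variables $\mathbf U,V_1,\dots,V_d$ and $(\mathbf X,\mathbf Z,\varepsilon)$ are mutually independent. The vector $\mathbf U$ has mean zero and a known covariance matrix $\boldsymbol\Sigma_{\mathbf U}$, which may be zero.

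For $d=1$, Liang, Härdle and Carroll (1999) allowed errors in $\mathbf X$, and Zhu and Cui (2003) allowed errors in both parts. The closest work is Lee, Han and Park (2018), which treats general $d$ using the smooth backfitting method of Han and Park (2018). There the $V_j$ have known symmetric densities whose characteristic functions decay like $|u|^{-\beta}$. The resulting estimator of $\boldsymbol\theta$ is $\sqrt n$-consistent for $\beta<1/2$. For larger $\beta$ its rate is $n^{-1/(1+2\beta)}$, up to a logarithm.

Less is known without side information. Delaigle and Hall (2016) estimate a density under unknown symmetric errors, and Nghiem, Byrd and Potgieter (2020) apply their phase function method to linear regression. Schennach and Hu (2013) prove nonparametric identification of a univariate regression function. Gassiat, Le Corff and Lehéricy (2022) identify a light-tailed signal with dependent components under arbitrary noise with independent components. Their minimax rates are logarithmic, and they ask what can be gained by restricting the noise. To our knowledge, no minimax rate for $\boldsymbol\theta$ in (1.1) is available when the laws of the $V_j$ are unknown.

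We determine this rate under conditions (A1)–(A6) of Section 4. The main conditions are as follows.

- The characteristic function of each $V_j$ is bounded below in modulus by a multiple of $(1+|u|)^{-\beta}$. The errors may be asymmetric, have atoms, or be absent.
- The density of $\mathbf Z$ is bounded away from zero on a rectangle, which may be unknown.
- The density and the regression functions have $s$ square integrable derivatives, where $s\ge2$ and $s>\beta+1/2$.
- The regression of $(\mathbf X,Y)$ on each $Z_j$ satisfies the nondegeneracy condition (2.2), which is generic.

The minimax rate, in probability, is then
$$\rho_n=\begin{cases}n^{-1/2},&\beta<3/2,\\ (\log n/n)^{1/2},&\beta=3/2,\\ n^{-(2s+3)/(4s+4\beta)},&\beta>3/2.\end{cases}\tag{1.2}$$
The threshold $3/2$ does not depend on $s$. With known error distributions, the rate in the same class is $n^{-1/2}$ for all $\beta<s-1/2$.

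Taking $s=2$ extends the $\sqrt n$ range of Lee, Han and Park (2018) from $\beta<1/2$ to $\beta<3/2$, and does so without the error distributions. The two sets of assumptions are not nested. Those authors need only one derivative of the design density, and they do not need (2.2).

The information about the errors comes from the jump of the design density at the boundary. A jump is blurred by the measurement error, and the mass that spills over the boundary reveals the blur. We use this mass to build an estimating equation that is insensitive to errors in the estimated error distributions. The required correction has a kink, which lies in the Sobolev space $H^\beta$ exactly when $\beta<3/2$. The lower bound shows that no estimator avoids this restriction.

Several ingredients have precedents. Conditions excluding common zeros, and subspace criteria such as (3.2), come from multichannel blind identification (Moulines et al. (1995); Xu et al. (1995)). Supports and edges are used to learn a blur by Kundur and Hatzinakos (1998) and Hall and Qiu (2007). Kneip, Simar and Van Keilegom (2015) use a boundary to learn a normal error variance. Deconvolution through Bézout identities is surveyed by Casey and Walnut (1994), and Goldenshluger, Tsybakov and Zeevi (2006) find a related elbow in locating a jump under a known blur. We combine orthogonal estimating equations with sample splitting as in Chernozhukov et al. (2018). The lower bound starts from the unidentified normal model of Reiersøl (1950).

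## 2. Boundary Jumps and One-Sided Inverses

Write $\phi_g(u)=\int e^{iuz}g(z)\,dz$, and let $\phi_V$ be the characteristic function of $V$. Put $\langle u\rangle=(1+u^2)^{1/2}$ and $\mathbf v^{\otimes2}=\mathbf v\mathbf v^\top$. The norms of $L^2(\mathbb R)$ and $L^2[-T,T]$ are $\|\cdot\|$ and $\|\cdot\|_T$, and $H^t=H^t(\mathbb R)$ is the Sobolev space of order $t$. Throughout, we fix
$$\text{an integer } s\ge2,\qquad 0<\beta<s-1/2,\qquad L\ge1 .$$
Constants $c,C>0$ depend only on $s,\beta,L,p,d$ and on fixed auxiliary functions.

A constant can be moved from $Z_j$ to $V_j$ without changing the data or $\boldsymbol\theta$. We therefore measure $Z_j$ from its left endpoint, so that its support is $[0,\ell_j]$ with $\ell_j$ unknown. Let $p_j$ be its density, and put
$$\mathbf S=(\mathbf X^{*\top},Y)^\top,\qquad \mathbf W=(1,\mathbf S^\top)^\top,\qquad \mathbf f_j(z)=\mathrm E(\mathbf W\mid Z_j=z)\,p_j(z).$$
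Coordinates are indexed by superscripts $0,\dots,p+1$, so $f_j^{(0)}=p_j$. The law of the data determines
$$\mathbf G_j(u)=\mathrm E\big(\mathbf We^{iuZ_j^*}\big)=\phi_{\mathbf f_j}(u)\,\phi_{V_j}(u).\tag{2.1}$$
It therefore determines the complex line spanned by $\phi_{\mathbf f_j}(u)$.

Let $\mathcal F$ be the set of functions $\mathbf f:\mathbb R\to\mathbb R^{p+2}$ that vanish outside $[0,\ell]$ for some $\ell=\ell(\mathbf f)\in[1/L,L]$ and satisfy three conditions. First, $\|\mathbf f\|_{H^s[0,\ell]}\le L$. Second, $f^{(0)}$ is a probability density that is at least $1/L$ on $[0,\ell]$. Third,
$$(1+|w|)\Big|\int e^{wz}\mathbf f(z)\,dz\Big|\ge L^{-1}\max\{1,e^{\ell\,\mathrm{Re}\,w}\}\quad\text{for all }w\in\mathbb C.\tag{2.2}$$
In particular, $|\phi_{\mathbf f}(u)|\asymp\langle u\rangle^{-1}$ uniformly on $\mathcal F$.

To interpret (2.2), note that as $|w|\to\infty$,
$$w\int e^{wz}\mathbf f(z)\,dz=e^{w\ell}\mathbf f(\ell)-\mathbf f(0)+o\big(\max\{1,e^{\ell\,\mathrm{Re}\,w}\}\big).$$
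Hence (2.2) holds for some $L$ if and only if $\mathbf f(0)$ and $\mathbf f(\ell)$ are linearly independent and the coordinates of $\int e^{wz}\mathbf f(z)\,dz$ have no common zero. For necessity, let $\mathrm{Im}\,w\to\infty$ with $e^{w\ell}$ fixed.

The first requirement says that $\mathrm E(\mathbf S\mid Z_j=z)$ differs at the two endpoints. It excludes, for example, a $Z_j$ that is independent of $\mathbf S$. The second is a finite-dimensional analogue of Assumption H2 of Gassiat, Le Corff and Lehéricy (2022). Both hold if $Z_j$ is uniform and some coordinate of $\mathbf S$ has a nonconstant linear regression on $Z_j$, because $\int_0^\ell e^{wz}dz$ has only simple zeros.

For fixed $\ell$, the property that (2.2) holds for some $L$ is stable under small $H^1$ perturbations. It is also dense. Choose $a\in\mathbb R$ such that $e^{a\ell}f^{(0)}(0)\ne f^{(0)}(\ell)$ and no zero of $\int e^{wz}f^{(0)}(z)\,dz$ has real part $-a$. After adding $te^{az}$ to the last coordinate of $\mathbf f$ on $[0,\ell]$, both requirements hold for all but countably many $t$.

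For a vector function $\boldsymbol\chi$, put $(\boldsymbol\chi\star\mathbf f)(x)=\int\boldsymbol\chi(z+x)^\top\mathbf f(z)\,dz$. Condition (2.2) allows this operation to be inverted from either end of the support. All lemmas are proved in the Appendix.

**Lemma 1.** *For each $\mathbf f\in\mathcal F$ there are linear maps $J^+,J^-:H^1\to L^2(\mathbb R;\mathbb R^{p+2})$ with the following properties.*

(i) *$(J^\pm A)\star\mathbf f=A$ and $|\phi_{J^\pm A}(u)|\le C\langle u\rangle|\phi_A(u)|$.*

(ii) *If $A=0$ on $(-\infty,0]$, then $J^+A=0$ on $(-\infty,\ell(\mathbf f)]$.*

(iii) *For each $\mathbf g\in L^2$ vanishing on $(-\infty,0)$ there is a function $\check g$ such that*
$$\int(J^-A)^\top\mathbf g=\int_0^\infty(A-A')\,\check g\quad\text{for all }A\in H^1,\qquad \|\check g\|_{H^s[0,1/L]}\le C\|\mathbf g\|_{H^s[0,1/L]}.$$

We use these maps to solve $\boldsymbol\chi\star\mathbf f=A$ with a $\boldsymbol\chi$ that is almost orthogonal to smooth perturbations of $\mathbf f$. Fix $\iota\in C_c^\infty(\mathbb R)$ equal to one on $[-1,L+1]$. Fix $\vartheta\in C^\infty[0,\infty)$ that equals one near zero, is supported in $[0,1/L]$, and satisfies $\int_0^\infty x^l\vartheta(x)\,dx=0$ for $0\le l\le2s$.

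Let $k\in\{1,s\}$, $A\in H^{k+1}$ and $0<h\le1$. Let $q$ be the Taylor polynomial of degree $k$ of $A-A(0)$ at zero. With $\mathbf e_0=(1,0,\dots,0)^\top$, define
$$\begin{gathered}A^\circ=A-A(0)\,\iota\star f^{(0)},\qquad A^+=\{A^\circ-q\,\vartheta(\cdot/h)\}1_{(0,\infty)},\qquad A^-=A^\circ-A^+,\\ \boldsymbol\chi=A(0)\,\iota\,\mathbf e_0+J^+A^++J^-A^-.\end{gathered}\tag{2.3}$$
Since $A^\circ=A-A(0)$ on $[-1,1]$, both $A^+$ and $A^-$ belong to $H^{k+1}$.

**Lemma 2.** *We have $\boldsymbol\chi\star\mathbf f=A$, that is, $\phi_{\boldsymbol\chi}(-u)^\top\phi_{\mathbf f}(u)=\phi_A(-u)$. Moreover, for every $\tilde{\mathbf f}\in\mathcal F$,*
$$\Big|\int(\boldsymbol\chi-J^+A^+)^\top(\tilde{\mathbf f}-\mathbf f)\Big|\le Ch^s\|q'\|_{L^2[0,h]}.$$

## 3. Estimation of the Model

Let $\boldsymbol\zeta=(\boldsymbol\eta^\top,\xi)^\top$ be the $L^2$ projection of $\mathbf S$ onto the additive functions of $\mathbf Z$. Put
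$$\boldsymbol\Gamma=\mathrm E\{\mathbf S-\boldsymbol\zeta(\mathbf Z)\}^{\otimes2},\qquad \mathbf D=\mathrm E\{\mathbf X-\boldsymbol\eta(\mathbf Z)\}^{\otimes2}.$$
Under (1.1), $\xi=\boldsymbol\theta^\top\boldsymbol\eta+m_0+\sum_jm_j$. As in Lee, Han and Park (2018), the blocks of $\boldsymbol\Gamma$ therefore satisfy
$$\boldsymbol\Gamma_{XX}-\boldsymbol\Sigma_{\mathbf U}=\mathbf D,\qquad\boldsymbol\Gamma_{XY}=\mathbf D\boldsymbol\theta.\tag{3.1}$$

We estimate $\boldsymbol\Gamma$ in three steps. For notational convenience the sample has size $2n$, and $\mathbb P_n$ and $\mathbb P_n'$ denote averages over its two halves. There are two tuning parameters, $T$ and $h$, and we set $N=n^{1/(2s+1)}$. All minimizers are chosen measurably.

*The error distributions.* Let $\hat{\mathbf G}_j(u)=\mathbb P_n\mathbf We^{iuZ_j^*}$. For $\mathbf v\in\mathbb C^{p+2}$, let $P_{\mathbf v}$ be the projection onto the orthogonal complement of $\mathbf v$. In view of (2.1), define
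$$\hat{\mathbf f}_j\in\arg\min_{\mathbf f\in\mathcal F}\big\|P_{\hat{\mathbf G}_j}\phi_{\mathbf f}\big\|_T,\qquad \hat p_j=\hat f_j^{(0)},\qquad\hat\ell_j=\ell(\hat{\mathbf f}_j).\tag{3.2}$$
Estimate $1/\phi_{V_j}(u)$ by
$$b_j(u)=\overline{\hat{\mathbf G}_j(u)}^{\,\top}\phi_{\hat{\mathbf f}_j}(u)\big/|\hat{\mathbf G}_j(u)|^2$$
when $|u|\le N$ and $\hat{\mathbf G}_j(u)\ne\mathbf 0$, and put $b_j(u)=0$ otherwise. The estimated deconvolution operator is
$$\mathcal K_ja(x)=\frac1{2\pi}\int\phi_a(-u)\,b_j(u)\,e^{iux}\,du .$$
It maps real functions to real functions, and it acts entrywise on vectors and matrices.

*The additive projections.* Let $\mathcal B$ be the set of functions supported in $[-1,L+1]$ with $H^s$ norm at most $L'$. The constant $L'$ is chosen so that every function of norm at most $L$ in $H^s[0,\ell]$, $\ell\in[1/L,L]$, has an extension in $\mathcal B$. For $1\le l\le p+1$ and $\mathbf a\in\mathcal B^d$, put
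$$\hat\Lambda_j(u;\mathbf a)=\phi_{\hat f_j^{(l)}-a_j\hat p_j}(u)-b_j(u)\sum_{k\ne j}\mathbb P_n\big\{e^{iuZ_j^*}\mathcal K_ka_k(Z_k^*)\big\}.\tag{3.3}$$
Let $(\hat\zeta_1^{(l)},\dots,\hat\zeta_d^{(l)})$ minimize $\sum_j\|\hat\Lambda_j(\cdot\,;\mathbf a)\|_T$ over $\mathcal B^d$. This is a Fourier version of the smooth backfitting equations of Mammen, Linton and Nielsen (1999). Collect the coordinates as $\hat{\boldsymbol\zeta}_j=(\hat{\boldsymbol\eta}_j^\top,\hat\xi_j)^\top$.

*The boundary correction.* An error in $b_j$ acts like an unaccounted displacement of $Z_j$. Up to a constant, the effect on $\boldsymbol\Gamma$ of a displacement $x$ is estimated by
$$\mathbf A_j(x)=\int\big[\{\hat{\boldsymbol\zeta}_j(z+x)-\hat{\boldsymbol\zeta}_j(z)\}^{\otimes2}-\hat{\boldsymbol\zeta}_j(z)^{\otimes2}\big]\hat p_j(z)\,dz.\tag{3.4}$$
This quadratic form is suggested by identity (4.2) of Lee, Han and Park (2018). Apply (2.3) to each entry of $\mathbf A_j$, with $\mathbf f=\hat{\mathbf f}_j$ and $k=s$; Lemma 5 shows that the entries are smooth enough. Call the resulting array $\boldsymbol\chi_j$. Its inner products with vectors in $\mathbb R^{p+2}$ are taken entry by entry. Define
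$$\begin{aligned}\boldsymbol\Psi={}&\Big\{\mathbf S-\sum_j\mathcal K_j\hat{\boldsymbol\zeta}_j(Z_j^*)\Big\}^{\otimes2}+\sum_j\Big[\mathcal K_j(\hat{\boldsymbol\zeta}_j^{\otimes2})(Z_j^*)-\{\mathcal K_j\hat{\boldsymbol\zeta}_j(Z_j^*)\}^{\otimes2}\Big]\\&-\sum_j\Big[\mathbf W^\top\mathcal K_j\boldsymbol\chi_j(Z_j^*)-\int\hat{\mathbf f}_j^\top\boldsymbol\chi_j\Big].\end{aligned}\tag{3.5}$$
The first line is a deconvolved squared residual. The second removes its first-order dependence on the errors in the $b_j$.

Our estimator is
$$\hat{\boldsymbol\Gamma}=\mathbb P_n'\boldsymbol\Psi,\qquad\hat{\mathbf D}=\hat{\boldsymbol\Gamma}_{XX}-\boldsymbol\Sigma_{\mathbf U},\qquad\hat{\boldsymbol\theta}=\hat{\mathbf D}^{-1}\hat{\boldsymbol\Gamma}_{XY},$$
with $\hat{\boldsymbol\theta}=\mathbf 0$ if $\hat{\mathbf D}$ is singular. For standard errors, put
$$\boldsymbol\psi(\mathbf t)=\boldsymbol\Psi_{XY}-(\boldsymbol\Psi_{XX}-\boldsymbol\Sigma_{\mathbf U})\mathbf t,\qquad \hat{\boldsymbol\Xi}=\mathbb P_n'\boldsymbol\psi(\hat{\boldsymbol\theta})^{\otimes2}.$$
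Finally, let $\hat m_j$ be $\hat\xi_j-\hat{\boldsymbol\theta}^\top\hat{\boldsymbol\eta}_j$, centered to have mean zero under $\hat p_j$.

The procedure uses $s$ and $L$, and the minimization in (3.2) is not convex. We do not study its computation or its semiparametric efficiency.

## 4. Theoretical Properties

Let $\mathcal P$ be the class of models (1.1), with the independence assumptions of Section 1, that satisfy the following conditions for all $j$.

(A1) $|\phi_{V_j}(u)|\ge L^{-1}\langle u\rangle^{-\beta}$ for all $u$, and $\mathrm E|V_j|\le L$.

(A2) The density of $\mathbf Z$ lies between $1/L$ and $L$ on its support $\prod_k[0,\ell_k]$. As a function of $z_j$, with the other coordinates fixed, it has norm at most $L$ in $H^s[0,\ell_j]$.

(A3) $\mathbf f_j\in\mathcal F$.

(A4) $\boldsymbol\zeta(\mathbf z)=\sum_k\boldsymbol\zeta_k(z_k)$, with $\|\boldsymbol\zeta_j\|_{H^s[0,\ell_j]}\le L$.

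(A5) The smallest eigenvalue of $\mathbf D$ is at least $1/L$.

(A6) $\mathrm E(e^{|\mathbf S|/L}\mid\mathbf Z)\le L$.

Since $\mathrm E(\mathbf S\mid Z_j)=\mathrm E\{\boldsymbol\zeta(\mathbf Z)\mid Z_j\}$, the smoothness in (A3) follows from (A2) and (A4), up to the value of $L$. The substance of (A3) is (2.2).

We choose deterministic tuning parameters that satisfy, for large $n$,
$$n^{1/(4s)}\log n\le T\le n^{1/(2s+2\beta+1)},\qquad h=\begin{cases}n^{-1/(2s+3)}/\log n,&\beta\le3/2,\\ n^{-1/(2s+2\beta)},&\beta>3/2.\end{cases}\tag{4.1}$$
With the smallest such $T$, the estimator is the same for all $\beta\le3/2$. All stochastic orders below are uniform over $\mathcal P$.

**Theorem 1.** *Let $s\ge2$ be an integer and $0<\beta<s-1/2$. Assume* (A1)–(A6) *and* (4.1).

(a) *With $\rho_n$ as in* (1.2), *$\hat{\boldsymbol\theta}-\boldsymbol\theta=O_p(\rho_n)$.*

(b) *Suppose also that $\beta<3/2$, that $\mathrm{var}(\varepsilon\mid\mathbf X,\mathbf Z)\ge1/L$, and that the smallest eigenvalue of $\mathrm E\,\mathrm{var}(\mathbf X^*\mid\mathbf Z)$ is at least $1/L$. Then, along every sequence of such models,*
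$$\sqrt n\,\hat{\boldsymbol\Xi}^{-1/2}\hat{\mathbf D}(\hat{\boldsymbol\theta}-\boldsymbol\theta)\xrightarrow{d}N(\mathbf 0,\mathbf I_p).$$

(c) *If $T=n^{1/(2s+2\beta+1)}$, then $\|\hat m_j-m_j\|_{L^2[0,\ell_j]}=O_p(n^{-s/(2s+2\beta+1)})$ for each $j$.*

**Theorem 2.** *Let $s\ge2$ be an integer and $0<\beta<s-1/2$. For all $p,d\ge1$, every $\boldsymbol\Sigma_{\mathbf U}$, and all sufficiently large $L$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde{\boldsymbol\theta}}\ \sup_{\mathrm P\in\mathcal P}\mathrm P\big(|\tilde{\boldsymbol\theta}-\boldsymbol\theta|\ge c\rho_n\big)\ge1/4,$$
*where the infimum is over all estimators. The bound remains true if the support is known to be $[0,1]^d$, the $V_j$ are symmetric with $|\phi_{V_j}(u)|\asymp\langle u\rangle^{-\beta}$, and $\varepsilon$ is normal and independent of $(\mathbf X,\mathbf Z)$.*

The rate in Theorem 1(c) is the familiar one-dimensional rate for a known error distribution (Fan and Truong (1993)). Recall that $m_j$ is expressed there as a function of the distance from the left endpoint of the support.

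*Proof of Theorem 1.* Put $r=T^{-s}$. By (4.1),
$$n^{-1/2}T^{\beta+1/2}\le r\le n^{-1/4}(\log n)^{-2},\qquad N\le n^{1/5},\qquad h^{-1}\le n^{1/(2s+3)}\log n.\tag{4.2}$$
Let $\sigma$ equal $1$, $\sqrt{\log(1/h)}$ or $h^{3/2-\beta}$ according as $\beta<3/2$, $\beta=3/2$ or $\beta>3/2$. Then $n^{-1/2}\sigma+h^{s+3/2}\asymp\rho_n$.

Put $\Delta_j=b_j\phi_{V_j}-1$, so that $\Delta_j=-1$ outside $[-N,N]$. Define the operator $\mathcal E_j$ by $\phi_{\mathcal E_ja}(-u)=\Delta_j(u)\phi_a(-u)$. Let $\mathrm E'$ denote expectation given the first half of the sample. Then
$$\mathrm E'\,\mathcal K_ja(z+V_j)=a(z)+\mathcal E_ja(z),\qquad\int v\,\mathcal E_ja=\frac1{2\pi}\int\Delta_j(u)\phi_a(-u)\phi_v(u)\,du.\tag{4.3}$$

We need three more lemmas. The first shows that the direction of $\phi_{\mathbf f}$ determines $\mathbf f$ in a Lipschitz manner.

**Lemma 3.** *The following hold for all sufficiently large $T$.*

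(a) *Let $g$ vanish outside $[0,\ell]$, where $\ell\in[1/L,L]$, and let $\|g\|_{H^s[0,\ell]}\le C$. Then $\|g\|\le C'(\|\phi_g\|_T+T^{-s})$.*

(b) *Let $\mathbf f,\tilde{\mathbf f}\in\mathcal F$, $\ell'=\min\{\ell(\mathbf f),\ell(\tilde{\mathbf f})\}$ and $t=|\ell(\mathbf f)-\ell(\tilde{\mathbf f})|$. Then*
$$\|\tilde{\mathbf f}-\mathbf f\|_{L^2[0,\ell']}+\min(t^{1/2},tT^{1/2})\le C\big(\|P_{\phi_{\mathbf f}}\phi_{\tilde{\mathbf f}}\|_T+T^{-s}\big).$$

**Lemma 4.** *Let $\mathbf g_j=\hat{\mathbf f}_j-\mathbf f_j$.*

(a) *We have $|\hat\ell_j-\ell_j|=O_p(rT^{-1/2})$. For every function $v$ with $|v|\le C$, there are a function $e\ge0$ and a number $t\ge0$ with $|\phi_{v\mathbf g_j}|\le e+t$ and $\|e\|+T^{1/2}t=O_p(r)$, uniformly in $v$.*

(b) *We have $\sup_{|u|\le N}|\hat{\mathbf G}_j-\mathbf G_j|=O_p(\sqrt{\log n/n})$. With probability tending to one, for all $|u|\le N$,*
$$|b_j(u)|\le C\langle u\rangle^\beta,\qquad|\Delta_j(u)|\le C\langle u\rangle|\phi_{\mathbf g_j}(u)|+C\langle u\rangle^{\beta+1}|\hat{\mathbf G}_j(u)-\mathbf G_j(u)|.\tag{4.4}$$
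*Also, $\sup_{a\in\mathcal B}\|\mathcal E_ja\|=O_p(r)$.*

(c) *$\mathrm E'|\sum_j\hat{\boldsymbol\zeta}_j(Z_j)-\boldsymbol\zeta(\mathbf Z)|^2=O_p(r^2)$.*

**Lemma 5.** *Let $a,\tilde a$ be coordinates of $\hat{\boldsymbol\zeta}_j$, and let $A$ and $\boldsymbol\chi$ be the corresponding entries of $\mathbf A_j$ and $\boldsymbol\chi_j$. Then $\|A\|_{H^{s+1}}\le C$ and $A'(0)=0$. For every fixed $M$, the Fourier transforms of $\boldsymbol\chi$, $J^+A^+$, $a$, $\tilde a$ and $a\tilde a$ are bounded in modulus by*
$$\Omega(u)=C_M\langle u\rangle^{-2}(1+h|u|)^{-M}+\langle u\rangle^{-s}\varrho(u),$$
*where $\varrho\ge0$ is even and $\|\varrho\|+\sup\varrho\le C$.*

Fix a large $M$. Since $\beta+1-s<1/2$ and $hN$ exceeds a positive power of $n$, we have
$$\begin{gathered}\Omega\le C\langle u\rangle^{-2},\qquad\|\langle u\rangle^\beta\Omega\|\le C\sigma,\qquad\|\langle u\rangle^{\beta+1}\Omega\|_N\le C(\sigma/h+N^{1/2}),\\ \|\Omega1_{|u|>N}\|+\int_{|u|>N}\Omega\le CN^{1/2-s}.\end{gathered}\tag{4.5}$$

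We first compute the conditional bias. The terms $\{\mathcal K_j\hat{\boldsymbol\zeta}_j(Z_j^*)\}^{\otimes2}$ cancel in (3.5), so each remaining product has at most one factor that depends on any given $V_j$. By independence and (4.3), we may therefore compute $\mathrm E'\boldsymbol\Psi$ by replacing every $\mathcal K_jv(Z_j^*)$ in (3.5) with $(v+\mathcal E_jv)(Z_j)$.

After this replacement, the first term has mean $\boldsymbol\Gamma+O_p(r^2)$. This follows from Lemma 4(b), (c) and the orthogonality of $\mathbf S-\boldsymbol\zeta(\mathbf Z)$ to additive functions.

For the other terms, fix $j$ and an entry, use the notation of Lemma 5, and drop the subscript $j$. Put
$$R=\mathcal E(a\tilde a)-a\,\mathcal E\tilde a-\tilde a\,\mathcal Ea .$$
The two remaining sums in (3.5) contribute
$$\int f^{(0)}R-\int f^{(0)}(\mathcal Ea)(\mathcal E\tilde a)-\int\mathbf f^\top\mathcal E\boldsymbol\chi+\int\mathbf g^\top\boldsymbol\chi.$$
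The second integral is $O_p(r^2)$. By (3.4),
$$\phi_A(-u)=\phi_{a\tilde a}(-u)\phi_{\hat p}(u)-\phi_{\tilde a}(-u)\phi_{a\hat p}(u)-\phi_a(-u)\phi_{\tilde a\hat p}(u).\tag{4.6}$$
Together with (4.3) and Lemma 2, this gives the exact identity
$$\int\hat pR=\frac1{2\pi}\int\Delta(u)\phi_A(-u)\,du=\int\hat{\mathbf f}^\top\mathcal E\boldsymbol\chi.$$
The first-order effect of $\Delta$ thus cancels, and the contribution equals
$$\int\mathbf g^\top\boldsymbol\chi+\Big\{\int\mathbf g^\top\mathcal E\boldsymbol\chi-\int g^{(0)}R\Big\}+O_p(r^2).\tag{4.7}$$

By (4.3) and Lemmas 4(a) and 5, the term in braces is at most $C\int|\Delta|\,\Omega\,(e+t)$ in modulus. Here $\|e\|+t=O_p(r)$, and we may assume $|\phi_{\mathbf g}|\le e+t$. We split this integral into three parts, using (4.2), (4.4) and (4.5).

1. The first term in the bound for $\Delta$ gives
$$C\int_{-N}^N\langle u\rangle^{-1}(e+t)^2\,du=O_p(r^2\log n)=o_p(n^{-1/2}).$$
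2. The second term gives
$$O_p\big\{\sqrt{\log n/n}\,(\sigma/h+N^{1/2})\,rN^{1/2}\big\}=o_p(n^{-1/2}\sigma),$$
because $1/7+1/10<1/4$.
3. The range $|u|>N$ gives $O_p(rN^{1/2-s})=O_p(rNn^{-1/2})=o_p(n^{-1/2})$.

Now consider the first term of (4.7). The coefficients of $q$ are bounded and $q'(0)=0$. Lemma 2, applied at $\hat{\mathbf f}$, therefore gives
$$\Big|\int\mathbf g^\top(\boldsymbol\chi-J^+A^+)\Big|\le Ch^{s+3/2}.$$
The function $J^+A^+$ vanishes on $(-\infty,\hat\ell]$, and its Fourier transform is $O(\langle u\rangle^{-2})$. Hence $|J^+A^+(\hat\ell+x)|\le Cx\log(2+1/x)$ for $x>0$. Since $\mathbf g$ is bounded and vanishes beyond $\max(\ell,\hat\ell)$, Lemma 4(a) gives $\int\mathbf g^\top J^+A^+=O_p(r^2\log n)$. We have shown that
$$\mathrm E'\boldsymbol\Psi=\boldsymbol\Gamma+O(h^{s+3/2})+o_p(n^{-1/2}\sigma).\tag{4.8}$$

For the variance, we work on the event in (4.4). Since $s>\beta+1/2$, the Cauchy–Schwarz inequality gives $\sup|\mathcal K_jv|\le C\|v\|_{H^s}$. The first line of (3.5) is therefore bounded by $C(1+|\mathbf S|^2)$. Also, $\int\hat{\mathbf f}^\top\boldsymbol\chi=A(0)$ is bounded. The variable $Z_j^*$ has a bounded density, so (A6) gives, for $2\le\alpha\le3$,
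$$\mathrm E'|\mathbf W^\top\mathcal K_j\boldsymbol\chi(Z_j^*)|^\alpha\le C\int|\mathcal K_j\boldsymbol\chi|^\alpha.\tag{4.9}$$
For $\alpha=2$, the right side is at most $C\sigma^2$ by (4.5). Thus $\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma=O_p(n^{-1/2}\sigma+h^{s+3/2})=O_p(\rho_n)$. Part (a) follows from (3.1) and (A5).

For part (b), note that $\hat{\mathbf D}(\hat{\boldsymbol\theta}-\boldsymbol\theta)=\mathbb P_n'\boldsymbol\psi(\boldsymbol\theta)$ when $\hat{\mathbf D}$ is invertible. By (3.1), (4.1) and (4.8), $\mathrm E'\boldsymbol\psi(\boldsymbol\theta)=o_p(n^{-1/2})$.

Because $\beta<3/2$ and $s-\beta>1/2$, the function $\langle u\rangle^\beta\Omega$ is bounded in $L^{\alpha/(\alpha-1)}$ for some $\alpha\in(2,3]$. The Hausdorff–Young inequality and (4.9) then give $\mathrm E'|\boldsymbol\Psi|^\alpha\le C$.

Next, $\boldsymbol\psi(\boldsymbol\theta)$ is affine in $Y$, with slope $\mathbf X^*-\mathbf v(\mathbf Z^*)$ for some function $\mathbf v$. Conditioning on $(\mathbf X,\mathbf Z,\mathbf U,\mathbf V)$ shows that, for every unit vector $\mathbf c$,
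$$\mathrm{var}'\{\mathbf c^\top\boldsymbol\psi(\boldsymbol\theta)\}\ge L^{-1}\mathrm E'[\mathbf c^\top\{\mathbf X^*-\mathbf v(\mathbf Z^*)\}]^2\ge L^{-1}\mathrm E\,\mathrm{var}(\mathbf c^\top\mathbf X^*\mid\mathbf Z)\ge L^{-2}.$$
Lyapunov's theorem therefore applies conditionally on the first half of the sample. The moment bound and part (a) give $\hat{\boldsymbol\Xi}-\mathrm{var}'\boldsymbol\psi(\boldsymbol\theta)=o_p(1)$. This proves (b).

For part (c), recall that under the uniform law on a rectangle the variance of an additive function is the sum of the variances of its components. By (A2) and Lemma 4(c), $\hat{\boldsymbol\zeta}_j-\boldsymbol\zeta_j$ is thus within $O_p(r)$ of a constant in $L^2[0,\ell_j]$. Since $\rho_n=o(r)$, the same holds for $\hat m_j-m_j$. That constant is $O_p(r)$, because $\int\hat m_j\hat p_j=\int m_jp_j=0$ and, by (5.3) below, $\int|\hat p_j-p_j|=O_p(r)$. $\square$

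**Remark.** If the error distributions are known, take $b_j=1/\phi_{V_j}$ on all of $\mathbb R$ and delete the second line of (3.5). Then $\Delta_j=0$, and the same proof gives bias $O_p(r^2)$ and bounded variance. The rate in $\mathcal P$ is then $n^{-1/2}$ for all $\beta<s-1/2$.

*Proof of Theorem 2.* It suffices to construct two hypotheses with $p=d=1$ and $U=0$. To pass to the general case, append independent standard normal coordinates to $X$ and add an independent $N(\mathbf 0,\boldsymbol\Sigma_{\mathbf U})$ error. Then draw independent uniform $Z_2,\dots,Z_d$, add their sum to $Y$, and contaminate them with errors of the density $\nu$ below. This randomization is the same under both hypotheses, so it cannot increase their total variation distance. It preserves (A1)–(A6) for large $L$. In particular, (2.2) for $j\ge2$ is the uniform linear example of Section 2.

Let $\nu$ be the density of the difference of two independent Gamma$(\beta/2,1)$ variables, so that $\phi_\nu(u)=\langle u\rangle^{-\beta}$. Under the first hypothesis $\mathrm P_0$, the variable $Z$ is uniform on $[0,1]$ and
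$$(X,Y)\mid Z=z\ \sim\ N(z\mathbf 1,\mathbf I_2),\qquad \mathbf 1=(1,1)^\top.$$
Thus $\theta=0$, and (2.2) holds.

If $\beta<3/2$, use the error density $\nu$, and obtain the alternative by adding $c_0n^{-1/2}X$ to $Y$. The Kullback–Leibler divergence between the samples is $O(c_0^2)$, even if $Z$ is observed. Taking $c_0$ small proves the claim in this case.

Now let $\beta\ge3/2$. For $x\ge0$,
$$\nu(x)=\Gamma(\beta/2)^{-2}e^{-x}\int_0^\infty\{y(x+y)\}^{\beta/2-1}e^{-2y}\,dy.$$
It follows that $\nu(x)\asymp\langle x\rangle^{\beta/2-1}e^{-|x|}$ on $\mathbb R$, and that $|\nu^{(l)}(x)|\le C_l\,\nu(x)$ for $|x|\ge1$.

Choose $K_0\in C_c^\infty(0,1/2)$ with integral one and vanishing moments of orders $1,\dots,s-1$. For $0<b\le1$, put
$$\kappa_b(z)=b^{-1}\{K_0(z/b)-K_0((1-z)/b)\},\qquad K_b(x)=(2b)^{-1}K_0(|x|/b).$$
If $\beta>3/2$, let $\mathcal I=\{n^{-1/(2s+2\beta)}\}$. If $\beta=3/2$, let $\mathcal I$ consist of the numbers $2^{-l}$ in $[n^{-1/(4s+6)},1]$. Let $\kappa$ and $K$ be the averages of $\kappa_b$ and $K_b$ over $b\in\mathcal I$. Put $b_0=\min\mathcal I$ and $\delta=c_0\rho_n$, where $0<c_0\le1$.

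Under $\mathrm P_0$, let the error density be $\nu_0=\nu+\delta\,\nu*K''$. Under $\mathrm P_1$, let the error density be $\nu$, let $Z$ have density $1+\delta\kappa'$ on $[0,1]$, and let
$$(X,Y)\mid Z=z\ \sim\ N\big(\{z+2\delta\kappa(z)\}\mathbf 1,\ \mathbf I_2+2\delta\mathbf 1\mathbf 1^\top\big).$$
This is a model (1.1) with an independent normal $\varepsilon$ and $\theta=2\delta/(1+2\delta)$.

We check that both hypotheses lie in $\mathcal P$. Since $\delta\int|K''|\le C\delta b_0^{-2}\to0$, both $\nu_0/\nu$ and $\phi_{\nu_0}/\phi_\nu$ tend to one uniformly. Hence $\nu_0$ is a symmetric density satisfying (A1). Also,
$$\delta\|\kappa\|_{H^{s+1}}\le C\delta b_0^{-s-3/2}\le C,\qquad \delta\|\kappa\|_{H^2}\to0 .$$
The first bound gives the smoothness conditions. The second gives positivity of the design density and (2.2), by stability under $H^1$ perturbations.

It remains to bound the distance between the hypotheses. Let $\gamma_{t,\delta}$ be the $N(t\mathbf 1,\mathbf I_2+2\delta\mathbf 1\mathbf 1^\top)$ density. Put $\gamma(z)=\gamma_{z,0}$, $\bar\gamma=\gamma1_{[0,1]}$ and $\gamma_*=\min_{0\le z\le1}\gamma(z)$. Let $\mathbb H$ be the space $L^2(\mathbb R^2)$ with weight $1/\gamma_*$.

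For $|\delta|\le1/8$, the map $(t,\delta)\mapsto\gamma_{t,\delta}$ is smooth into $\mathbb H$, and $\partial_\delta\gamma_{t,\delta}=\partial_t^2\gamma_{t,\delta}$. We view densities of $(X,Y,Z)$ and of $(X,Y,Z^*)$ as $\mathbb H$-valued functions on $\mathbb R$. By Taylor's theorem, the density of $(X,Y,Z)$ under $\mathrm P_1$ is
$$\bar\gamma+\delta(\gamma''1_{[0,1]}+2\gamma'\kappa+\gamma\kappa')+R_1,\qquad |R_1|_{\mathbb H}\le C\delta^2(1+|\kappa|+|\kappa'|)^2\,1_{[0,1]}.$$
The observed densities therefore differ by $(\delta\Upsilon+R_1)*\nu$, where $\Upsilon$ is the average over $b\in\mathcal I$ of
$$\Upsilon_b=\gamma''1_{[0,1]}+2\gamma'\kappa_b+\gamma\kappa_b'-\bar\gamma*K_b''.$$

The observed density under $\mathrm P_0$ is at least $c\gamma_*\nu$. For an $\mathbb H$-valued function $g$ supported in $[-1,2]$, we claim that
$$\int|g*\nu(x)|_{\mathbb H}^2\,\nu(x)^{-1}dx\le C\|g\|_{H^{-\beta}}^2.$$
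On $|x|\le5$ this follows from Plancherel's theorem. For $|x|>5$, let $\iota_0$ be a smooth cutoff that equals one on $[-1,2]$ and is supported in $[-3,3]$. Then
$$|g*\nu(x)|_{\mathbb H}\le C\|g\|_{H^{-\beta}}\|\iota_0\,\nu(x-\cdot)\|_{H^\beta}\le C\|g\|_{H^{-\beta}}\,\nu(x),$$
which proves the claim. The chi-square divergence for one observation thus satisfies
$$\chi^2(\mathrm P_1,\mathrm P_0)\le C\big(\delta^2\|\Upsilon\|_{H^{-\beta}}^2+\|R_1\|^2\big).\tag{4.10}$$

Put $v_u(z)=\{\gamma'(z)-iu\gamma(z)\}e^{iuz}$. Integration by parts gives
$$\phi_{\Upsilon_b}(u)=\Big\{\int\kappa_bv_u-v_u(0)+v_u(1)\Big\}-u^2\phi_{\bar\gamma}(u)\{1-\phi_{K_b}(u)\}.$$
We have $|v_u^{(s)}|_{\mathbb H}\le C\langle u\rangle^{s+1}$ on $[0,1]$ and $|\phi_{\bar\gamma}(u)|_{\mathbb H}\le C\langle u\rangle^{-1}$. The vanishing moments of $K_0$ therefore bound the display by $Cb^s\langle u\rangle^{s+1}$. The definition of $\Upsilon_b$ also gives the bound $C/b$ directly, because $\int(|\kappa_b'|+|K_b'|)\le C/b$. Hence
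$$|\phi_{\Upsilon_b}(u)|_{\mathbb H}\le C\langle u\rangle\min\{(b\langle u\rangle)^s,(b\langle u\rangle)^{-1}\}.\tag{4.11}$$

If $\beta>3/2$, then $\delta=c_0b_0^{s+3/2}$, and (4.11) gives
$$\delta\|\Upsilon\|_{H^{-\beta}}\le C\delta b_0^{\beta-3/2}=Cc_0n^{-1/2}.$$
Moreover, $\|R_1\|\le C\delta^2b_0^{-7/2}\le Cb_0^{2s-1/2}=o(n^{-1/2})$, because $s-1/2>\beta$.

If $\beta=3/2$, the sum over $b\in\mathcal I$ of the minima in (4.11) is at most $C\min\{1,(b_0\langle u\rangle)^{-1}\}$. Since $|\mathcal I|\asymp\log n$,
$$\|\Upsilon\|^2_{H^{-3/2}}\le\frac C{(\log n)^2}\int\langle u\rangle^{-1}\min\{1,(b_0\langle u\rangle)^{-2}\}\,du\le\frac C{\log n}.$$
So again $\delta\|\Upsilon\|_{H^{-\beta}}\le Cc_0n^{-1/2}$. Also, $\|R_1\|\le C\delta^2b_0^{-4}=o(n^{-1/2})$.

In both cases the right side of (4.10) is at most $\{Cc_0^2+o(1)\}/n$. For small $c_0$, the laws of the two samples are eventually within $1/2$ in total variation. The two values of $\theta$ differ by at least $\delta$. Every estimator therefore errs by at least $\delta/2$, with probability at least $1/4$, under one of the hypotheses. $\square$

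## 5. Appendix: Proofs of Lemmas 1–5

*Proof of Lemma 1.* For $\mathrm{Re}\,w\ge0$, write $\mathcal Lg(w)=\int_0^\infty e^{-wz}g(z)\,dz$. With $\mathbf f'$ denoting the derivative inside $(0,\ell)$, put
$$\mathbf F(w)=(1+w)\mathcal L\mathbf f(w)=\mathbf f(0)-e^{-w\ell}\mathbf f(\ell)+\mathcal L(\mathbf f+\mathbf f')(w).$$
This function is bounded. We first find a vector $\mathbf R$ of real polynomials in $1/(1+w)$ such that $Q=\mathbf R^\top\mathbf F$ satisfies
$$|Q(w)-1|\le1/2\quad\text{for }\mathrm{Re}\,w\ge0.\tag{5.1}$$

By (2.2), there is a real vector $\mathbf c$ with $\mathbf c^\top\mathbf f(0)=1$ and $\mathbf c^\top\mathbf f(\ell)=0$. The function $\mathbf c^\top\mathbf F$ and the coordinates of $\mathcal L\mathbf f$ are holomorphic in the open half-plane and continuous on its closure, including infinity. They have no common zero there, by (2.2) and because $\mathbf c^\top\mathbf F(\infty)=1$.

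The map $w\mapsto(1-w)/(1+w)$ carries these functions into the disc algebra. In that algebra, finitely many functions without a common zero on the closed disc generate the unit ideal (Rudin (1987, Theorem 18.18)). Hence $\mathbf R_0^\top\mathbf F=1$ for some $\mathbf R_0=a_0\mathbf c+\mathbf a/(1+w)$, with $a_0$ and the coordinates of $\mathbf a$ in the algebra. Necessarily $\mathbf R_0(\infty)=\mathbf c$.

Average $\mathbf R_0(w)$ with $\overline{\mathbf R_0(\bar w)}$, and approximate the result uniformly by real polynomials in $(1-w)/(1+w)$. After a small adjustment of the constant term, this gives an $\mathbf R$ with $\mathbf R(\infty)=\mathbf c$ and $|Q-1|\le1/4$.

The set $\mathcal F$ is compact under convergence of $(\ell,\mathbf f(\ell\,\cdot))$ in $\mathbb R\times H^1[0,1]$. If $\mathbf f_k\to\mathbf f$ in this sense, then $\mathbf R^\top\mathbf F_k\to\mathbf R^\top\mathbf F$ uniformly. The only term that needs attention is $\mathbf R^\top\mathbf f(\ell)(e^{-w\ell_k}-e^{-w\ell})$, and it converges uniformly because $\mathbf R^\top\mathbf f(\ell)$ vanishes at infinity. Thus a finite list of vectors $\mathbf R$ suffices for (5.1) on all of $\mathcal F$. For each $\mathbf f$ we use the first one that works.

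Define $J^-$ by
$$\phi_{J^-A}(u)=\frac{\mathbf R(iu)}{Q(iu)}(1+iu)\phi_A(u).$$
Since $\phi_{\boldsymbol\chi\star\mathbf f}(u)=\phi_{\boldsymbol\chi}(u)^\top\mathcal L\mathbf f(iu)$, property (i) holds for $J^-$.

The function $\mathbf R/Q$ is bounded and holomorphic. By the Paley–Wiener theorem, there is $\check g\in L^2[0,\infty)$ with $\mathcal L\check g=\mathbf R^\top\mathcal L\mathbf g/Q$. Since $(1+iu)\phi_A=\phi_{A-A'}$, Parseval's identity gives the formula in (iii).

Write $\mathbf R=\mathbf R(\infty)+\mathcal L\mathbf r$, where $\mathbf r$ is smooth. On $[0,1/L)$, the identity $Q\mathcal L\check g=\mathbf R^\top\mathcal L\mathbf g$ is the Volterra equation
$$q_0\check g+k*\check g=\mathbf R(\infty)^\top\mathbf g+\mathbf r^\top*\mathbf g.$$
Here $q_0=\mathbf R(\infty)^\top\mathbf f(0)=\lim_{w\to+\infty}Q(w)\ge1/2$, and $k$ is bounded in $H^{s-1}[0,1/L]$. Gronwall's inequality bounds $\check g$ in $L^2[0,1/L]$.

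On this interval, convolution with $k$ maps $H^l$ boundedly into $H^{l+1}$ for $0\le l\le s-1$. For $l=0$, use $(k*v)'=k(0)v+k'*v$. For $l\ge1$, use $(k*v)'=v(0)k+k*v'$ and induction. Iterating the Volterra equation proves the norm bound in (iii).

By (iii), $J^-A$ vanishes on $[0,\infty)$ whenever $A$ does. Let $\tilde J^-$ be the operator associated with the reflection $\mathbf f(\ell-\cdot)\in\mathcal F$, and set $J^+A(z)=\{\tilde J^-A(-\,\cdot)\}(\ell-z)$. This map satisfies (i) and (ii). $\square$

*Proof of Lemma 2.* The first claim follows from (2.3) and Lemma 1(i). Put $\mathbf g=\tilde{\mathbf f}-\mathbf f$. Then $\int\iota g^{(0)}=0$. On $(0,\infty)$, the function $A^-$ equals $\omega=q\,\vartheta(\cdot/h)$. The integral to be bounded is therefore $\int_0^{h/L}(\omega-\omega')\check g$.

The moment conditions on $\vartheta$ and the identity $q(0)=0$ make $\omega-\omega'$ orthogonal to polynomials of degree less than $s$. Also, $\|\omega-\omega'\|_{L^2(0,\infty)}\le C\|q'\|_{L^2[0,h]}$. By Lemma 1(iii), $\check g$ is within $Ch^s$ of such a polynomial in $L^2[0,h/L]$. The Cauchy–Schwarz inequality finishes the proof. $\square$

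*Proof of Lemma 3.* We begin with estimates common to both parts. In (a), take $\mathbf g=g$, $\ell'=\ell$ and $t=0$. In (b), take $\mathbf g=\tilde{\mathbf f}-\mathbf f$. Split $\mathbf g=\mathbf g_1+\mathbf g_2$ into its parts on $[0,\ell']$ and on $(\ell',\ell'+t]$. For $\tau\ge1$, put
$$w_\tau(u)=\langle u/\tau\rangle^{-1},\qquad\Theta_\tau=\|\mathbf g_1\|+\min(t^{1/2},t\tau^{1/2}).$$
We claim that, for all $B\ge1$,
$$\Theta_\tau\le C(\|w_\tau\phi_{\mathbf g}\|+\tau^{-s}),\qquad\|w_\tau\phi_{\mathbf g}1_{|u|>B\tau}\|\le CB^{-1/2}\Theta_\tau.\tag{5.2}$$

Take a smooth kernel of order $s$ supported in $(0,1/(2L))$, and rescale it to bandwidth $1/\tau$. On the right half of $[0,\ell']$, its convolution with $\mathbf g$ uses only values in $[0,\ell']$, so it is within $C\tau^{-s}$ of $\mathbf g_1$ in $L^2$. On the left half, use the reflected kernel. Both convolutions have norm at most $C\|w_\tau\phi_{\mathbf g}\|$. This gives the required bound on $\|\mathbf g_1\|$.

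The function $g_2^{(0)}$ has constant sign and modulus at least $1/L$ on its support. Hence $|\phi_{\mathbf g_2}(u)|\ge ct$ for $|u|\le1/t$, and
$$\min(t^{1/2},t\tau^{1/2})\le C\|w_\tau\phi_{\mathbf g_2}\|\le C(\|w_\tau\phi_{\mathbf g}\|+\|\mathbf g_1\|).$$
This proves the first inequality in (5.2). The second follows from $w_\tau(u)\le\tau/|u|$, $\|\mathbf g_2\|\le Ct^{1/2}$ and $|\phi_{\mathbf g_2}|\le Ct$.

For (a), take $\tau=T/B$ with $B$ a large constant. By (5.2), the contribution of $|u|>T$ can be absorbed into the left side.

For (b), note that $|P_{\mathbf v}\mathbf v'|/|\mathbf v'|$ is symmetric in $\mathbf v$ and $\mathbf v'$, and that $|\phi_{\mathbf f}|\asymp|\phi_{\tilde{\mathbf f}}|$. We may therefore assume $\ell(\tilde{\mathbf f})\le\ell(\mathbf f)$. Write
$$\phi_{\mathbf g}=\lambda\phi_{\mathbf f}+\mathbf e,\qquad \mathbf e=P_{\phi_{\mathbf f}}\phi_{\mathbf g}=P_{\phi_{\mathbf f}}\phi_{\tilde{\mathbf f}} .$$
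The scalar function $\lambda$ is bounded, and $\lambda(-u)=\overline{\lambda(u)}$.

Let $A\in H^2$ be real with $\|A\|_*:=\|\langle u\rangle\phi_A/w_\tau\|\le1$. This norm is equivalent to $\|A\|_{H^1}+\tau^{-1}\|A\|_{H^2}$, uniformly in $\tau$. In particular, $|A(0)|\le C$ and $|A'(0)|\le C\tau^{1/2}$.

Apply (2.3) with $k=1$ and $h=1/\tau$. Then $\|A^\pm\|_*\le C$, and so $\|\phi_{\boldsymbol\chi}/w_\tau\|\le C$. The function $J^+A^+$ vanishes on the support of $\mathbf g$, so Lemma 2 gives $|\int\boldsymbol\chi^\top\mathbf g|\le C\tau^{-s}$. On the other hand, Parseval's identity and Lemma 2 give
$$2\pi\int\boldsymbol\chi^\top\mathbf g=\int\phi_A(-u)\lambda(u)\,du+\int\phi_{\boldsymbol\chi}(-u)^\top\mathbf e(u)\,du.$$
Taking the supremum over $A$ yields $\|w_\tau\lambda/\langle u\rangle\|\le C(\|w_\tau\mathbf e\|+\tau^{-s})$. The same bound then holds for $\|w_\tau\phi_{\mathbf g}\|$.

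Since $|\mathbf e|\le|\phi_{\mathbf g}|$, using (5.2) with $\tau=T/B$ gives
$$\Theta_\tau\le C(\|\mathbf e\|_T+B^{-1/2}\Theta_\tau+\tau^{-s}).$$
Choose $B$ large, and use $\Theta_T\le B^{1/2}\Theta_\tau$. $\square$

*Proof of Lemma 4.* (a) For $\mathbf v\ne\mathbf 0$, the operator norm of $P_{\mathbf v}-P_{\mathbf v'}$ is at most $|\mathbf v-\mathbf v'|/|\mathbf v|$. Also, $P_{\mathbf G_j}=P_{\phi_{\mathbf f_j}}$ and $|\mathbf G_j(u)|\ge c\langle u\rangle^{-\beta-1}$. Since $\mathrm E|\hat{\mathbf G}_j(u)-\mathbf G_j(u)|^2\le C/n$,
$$\sup_{\mathbf f\in\mathcal F}\|(P_{\hat{\mathbf G}_j}-P_{\mathbf G_j})\phi_{\mathbf f}\|_T\le C\|\langle u\rangle^\beta(\hat{\mathbf G}_j-\mathbf G_j)\|_T=O_p(r).$$
The population version of the criterion in (3.2) vanishes at $\mathbf f_j$, so its value at $\hat{\mathbf f}_j$ is $O_p(r)$. Since $r=o(T^{-1/2})$, Lemma 3(b) gives
$$\|\mathbf g_j\|_{L^2[0,\min(\ell_j,\hat\ell_j)]}+T^{1/2}|\hat\ell_j-\ell_j|=O_p(r).\tag{5.3}$$
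Splitting $v\mathbf g_j$ at $\min(\ell_j,\hat\ell_j)$ gives the decomposition $e+t$.

(b) Apply Bernstein's inequality on a grid of mesh $1/n$ in $[-N,N]$. The Lipschitz constant of $\hat{\mathbf G}_j-\mathbf G_j$ is at most $(\mathbb P_n+\mathrm E)|\mathbf W||Z_j^*|=O_p(1)$. This proves the uniform bound.

Since $\beta+1<s+1/2$, it follows that $\sup_{|u|\le N}|\hat{\mathbf G}_j-\mathbf G_j|/|\mathbf G_j|=o_p(1)$. If $\hat{\mathbf G}_j$ were replaced by $\mathbf G_j$ in the definition of $b_j$, then $\Delta_j$ would equal $\overline{\phi_{\mathbf f_j}}^{\,\top}\phi_{\mathbf g_j}/|\phi_{\mathbf f_j}|^2$. The replacement changes $\Delta_j$ by at most $C|\hat{\mathbf G}_j-\mathbf G_j|/|\mathbf G_j|$. Also, $|b_j|\le|\phi_{\hat{\mathbf f}_j}|/|\hat{\mathbf G}_j|$. These facts give (4.4).

For $a\in\mathcal B$, the function $\langle u\rangle^s\phi_a$ is bounded in both $L^2$ and $L^\infty$. By (4.4) and part (a), uniformly in $a$,
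$$\|\mathcal E_ja\|=O_p\big(r+N^{1/2}\sqrt{\log n/n}+N^{-s}\big).$$
This is $O_p(r)$, because $N^{1/2}n^{-1/2}=N^{-s}$ and $N/T$ exceeds a positive power of $n$.

(c) Fix $l$, and put $\Lambda_j(u;\mathbf a)=\mathrm E[e^{iuZ_j}\{S^{(l)}-\sum_ka_k(Z_k)\}]$. We show that
$$\sup_{\mathbf a\in\mathcal B^d}\|\hat\Lambda_j(\cdot\,;\mathbf a)-\Lambda_j(\cdot\,;\mathbf a)\|_T=O_p(r).\tag{5.4}$$
Part (a) handles the first term of (3.3).

For the $k$th summand, let $G_{jk}$ and $\hat G_{jk}$ be the true and empirical characteristic functions of $(Z_j^*,Z_k^*)$. The summand equals
$$\frac{b_j(u)}{2\pi}\int\phi_{a_k}(-u')\,b_k(u')\,\hat G_{jk}(u,u')\,du'.$$
Replacing $\hat G_{jk}$ by $G_{jk}$ changes it by at most
$$C\langle u\rangle^\beta\Big\{\int\langle u'\rangle^{2\beta-2s}|\hat G_{jk}-G_{jk}|^2(u,u')\,du'\Big\}^{1/2}.$$
The $L^2[-T,T]$ norm of this bound is $O_p(n^{-1/2}T^{\beta+1/2})=O_p(r)$.

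After the replacement, the summand is
$$\{1+\Delta_j(u)\}\,\mathrm E'\big[e^{iuZ_j}(a_k+\mathcal E_ka_k)(Z_k)\big].$$
By (A2) and integration by parts, $|\mathrm E\{e^{iuZ_j}v(Z_k)\}|\le C\|v\|/\langle u\rangle$ for every $v\in L^2$. By (4.4) and part (a), $\|\Delta_j/\langle u\rangle\|_T=O_p(r)$. Together with the bound on $\|\mathcal E_ka_k\|$, these prove (5.4).

All the $\Lambda_j$ vanish at extensions of the true components. By (5.4), they therefore have norm $O_p(r)$ at the minimizer. Put $v=\zeta^{(l)}-\sum_k\hat\zeta_k^{(l)}$. At the minimizer, $\Lambda_j$ is the Fourier transform of
$$y_j(z)=p_j(z)\,\mathrm E'\{v(\mathbf Z)\mid Z_j=z\}.$$
This function is bounded in $H^s[0,\ell_j]$, by (A2) and (A4). Lemma 3(a) gives $\|y_j\|=O_p(r)$.

By (A2), we can write $v=\sum_jv_j$ with $\sum_j\|v_j\|_{L^2[0,\ell_j]}\le C\{\mathrm E'v(\mathbf Z)^2\}^{1/2}$. Hence
$$\mathrm E'v(\mathbf Z)^2=\sum_j\int v_jy_j\le O_p(r)\{\mathrm E'v(\mathbf Z)^2\}^{1/2},$$
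which proves (c). $\square$

*Proof of Lemma 5.* If $v$ is supported in a fixed compact set and bounded in $H^l$, with $l$ an integer, then $\langle u\rangle^l\phi_v$ is bounded in both $L^2$ and $L^\infty$. With $l=s$, this covers $a$, $\tilde a$, $a\tilde a$ and $\iota$.

The Fourier transforms of $\hat p_j$, $a\hat p_j$ and $\tilde a\hat p_j$ are $O(\langle u\rangle^{-1})$. By (4.6), $A$ is therefore bounded in $H^{s+1}$, and it is supported in a fixed compact set. The same is true of $A^\circ$. Since $a$ and $\tilde a$ are Lipschitz, $A(x)-A(0)=O(x^2)$. Thus $q(0)=q'(0)=0$.

Now write
$$A^+=(A^\circ-q\vartheta)1_{(0,\infty)}+\omega_h,\qquad\omega_h=q\{\vartheta-\vartheta(\cdot/h)\}1_{(0,\infty)}.$$
The first term is supported in a fixed compact set and bounded in $H^{s+1}$. The second belongs to $C_c^\infty$. Because $q$ has a double zero at the origin, $\int|\omega_h^{(l)}|\le C_l(1+h^{3-l})$ for all $l\ge0$. Hence
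$$|\phi_{\omega_h}(u)|\le C_M\langle u\rangle^{-3}(1+h|u|)^{-M}.$$
The function $A^-=A^\circ-A^+$ has a decomposition of the same kind. By Lemma 1(i), applying $J^\pm$ multiplies these Fourier bounds by at most $C\langle u\rangle$. This gives the envelope $\Omega$. $\square$

## References

Casey, S. D. and Walnut, D. F. (1994). Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms. *SIAM Review* **36**, 537–577.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* **21**, C1–C68.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *Journal of the Royal Statistical Society, Series B* **78**, 231–252.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *The Annals of Statistics* **36**, 665–685.

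Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *The Annals of Statistics* **21**, 1900–1925.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics* **50**, 303–323.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *The Annals of Statistics* **34**, 350–372.

Hall, P. and Qiu, P. (2007). Blind deconvolution and deblurring in image analysis. *Statistica Sinica* **17**, 1483–1509.

Han, K. and Park, B. U. (2018). Smooth backfitting for errors-in-variables additive models. *The Annals of Statistics* **46**, 2216–2250.

Kneip, A., Simar, L. and Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. *Journal of Econometrics* **184**, 379–393.

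Kundur, D. and Hatzinakos, D. (1998). A novel blind deconvolution scheme for image restoration using recursive filtering. *IEEE Transactions on Signal Processing* **46**, 375–390.

Lee, E. R., Han, K. and Park, B. U. (2018). Estimation of errors-in-variables partially linear additive models. *Statistica Sinica* **28**, 2353–2373.

Liang, H., Härdle, W. and Carroll, R. J. (1999). Estimation in a semiparametric partially linear errors-in-variables model. *The Annals of Statistics* **27**, 1519–1535.

Mammen, E., Linton, O. and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *The Annals of Statistics* **27**, 1443–1490.

Moulines, E., Duhamel, P., Cardoso, J.-F. and Mayrargue, S. (1995). Subspace methods for the blind identification of multichannel FIR filters. *IEEE Transactions on Signal Processing* **43**, 516–525.

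Nghiem, L. H., Byrd, M. C. and Potgieter, C. J. (2020). Estimation in linear errors-in-variables models with unknown error distribution. *Biometrika* **107**, 841–856.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* **18**, 375–389.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd edition. McGraw-Hill.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association* **108**, 177–186.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* **21**, 169–184.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* **43**, 2982–2993.

Zhu, L. and Cui, H. (2003). A semi-parametric regression model with errors in variables. *Scandinavian Journal of Statistics* **30**, 429–442.
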